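# Balanced Min Cost Flow with Convex Costs in $m^{3/2+o(1)}$ Time for Polynomially Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study balanced flows of minimum separable convex cost on skew symmetric networks, a problem that contains weighted capacitated $b$-matching. Let the network have $n$ vertices, $m$ arcs and integer capacities at most $U$. Let the convex arc costs be given by evaluation oracles and take integer values of absolute value at most $C$. We solve the problem exactly and deterministically in time $m^{3/2+o(1)}\log^{O(1)}(UC)$. Soller's bound is $O(m^2\log n\log U)$, and the best published bound we know for arbitrary capacities is about $nm$, even for linear costs. The main tool is a smooth penalty for the odd cut constraints, whose gradient at nearly feasible points can be computed in almost linear time.

**Keywords:** Matching; Skew Symmetric Network; Convex Cost Function; Odd Cuts; Scaling

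## 1. Introduction

Balanced flows on skew symmetric networks describe the general matching problem in the language of flows [2,3]. With convex costs they also cover the minconvex factor problem [4]. Soller [1] proposed a capacity scaling algorithm for convex costs. It makes $O(m\log U)$ shortest valid path computations, which amounts to time $O(m^2\log n\log U)$.

For linear costs, Anstee's approach solves one ordinary flow problem and then makes $O(n)$ augmentations [5–7]. With almost linear flow algorithms [8,9] this takes time about $nm$. The faster published scaling algorithms that we know need small capacities or demands. Up to logarithms, they take time $m\sqrt n$ for ordinary matchings [10,11], $mn^{2/3}$ for $f$-factors of simple graphs [12], and $m\sqrt{f(V)}$ for $f$-factors of multigraphs [13]. The recent matching algorithms [14,15] concern problems without costs.

In this paper we obtain time $m^{3/2+o(1)}\log^{O(1)}(UC)$ for arbitrary integer capacities and integer-valued convex costs (Theorem 11). For polynomially bounded data, this gains a factor $m^{1/2-o(1)}$ over [1]. It also gains a polynomial factor over $nm$ whenever $m\le n^{2-\Omega(1)}$. On sparse networks the exponent drops from $2$ to $3/2$, which is the exponent of [11] for ordinary weighted matching.

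We use several earlier ideas.

- Ahn and Guha [16] perturbed the odd set constraints according to their size, so that the most violated ones become laminar, and extracted them from Gomory–Hu trees. We work with a coarser tolerance, at which laminarity fails. We show that the violated sets then form classes over which one can smooth exactly.
- The smoothing uses the relation between parametric minimization and minimum norm points [17]. The resulting function is minimized by Nesterov's method [18].
- The separate treatment of small and large blossoms, and the postponement of $O(\sqrt m)$ units of demand per phase, follow Duan, Pettie and Su [11].
- The canonical duals of Section 3 come from [19–21].
- The passage from convex to linear costs is in the spirit of [22,23].

Section 2 translates balanced flows into matchings, and Section 3 collects results on optimality. Section 4 develops the smooth penalty. Section 5 solves the linear problem and Section 6 the convex one. Section 7 discusses extensions and limits, and Section 8 concludes.

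## 2. Skew Symmetric Networks and $b$-Matchings

**Definition: balanced flow.** In a skew symmetric network the vertices come in pairs $v,v'$, and each arc $(u,v)$ has a mate $(v',u')$ with the same bounds. A flow is *balanced* if it is integral, equal on mates, and even on every arc that is its own mate.

Keep one conservation equation per vertex pair and one variable per pair of mates. For an arc that is its own mate, use half its flow as the variable. The problem becomes

$$\min\sum_e f_e(x_e)\quad\text{subject to}\quad Ax=b,\quad l\le x\le \mathrm{cap},\quad x\text{ integral},\tag{1}$$

where $A$ is an integer matrix whose columns have $\ell_1$-norm at most $2$. We assume that $A$ has at most $m$ columns and that $b,l,\mathrm{cap}$ are integral and bounded by $U\ge2$ in absolute value. Each $f_e$ is convex and integer-valued on the integers of its range, with $|f_e|\le C$.

Rows are called vertices, and $\chi_v$ is the unit vector of the vertex $v$. A column is an *edge* $\pm\chi_u\pm\chi_v$, a *half-edge* $\pm\chi_v$, or a *loop* $\pm2\chi_v$. Zero columns can be optimized separately. For a vertex set $S$, let $\partial S$ consist of the edges with exactly one end in $S$ and the half-edges at $S$. We write $x(F)=\sum_{e\in F}x_e$. A set $S$ is *odd* if $b(S)$ is odd.

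**Theorem: integer hull** [3; 24, Chapter 36]. The convex hull of the solutions of (1), where infinite capacities are allowed, is described by $Ax=b$, the bounds, and

$$\sum_{e\in F}(\mathrm{cap}_e-x_e)+\sum_{e\in\partial S\setminus F}(x_e-l_e)\ge1\tag{2}$$

for all $S$ and $F\subseteq\partial S$ such that $b(S)+\mathrm{cap}(F)+l(\partial S\setminus F)$ is finite and odd.

For $l=0$ and $\mathrm{cap}=\infty$, the inequalities (2) say that $x(\partial S)\ge1$ for every odd set $S$.

**Lemma 1.** A point $x$ of this hull stays in the hull when some bounds are tightened to integers at distance at least $1$ from the corresponding $x_e$.

*Proof.* An inequality (2) that involves a new bound has a term of size at least $1$, and all its terms are nonnegative. The other inequalities are unchanged. ∎

**Definition: $b$-matching.** If $A\ge0$, a *$b$-matching* is an integral $x\ge0$ with $Ax=b$. The *blow-up* of a graph without half-edges has $b_v$ copies of each vertex $v$, and joins two distinct copies when their originals are joined by an edge or loop. Its perfect matchings project onto the $b$-matchings.

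**Lemma 2** (standard). Problem (1) with linear costs reduces to a minimum cost $b$-matching problem on a graph with $O(m)$ vertices, degree at most $3$, and no loops or half-edges. Feasible solutions can be translated in linear time. If the rows of $A$ have $O(1)$ nonzero entries and $\mathrm{cap}-l=O(1)$, the new demands of a feasible instance are $O(1)$.

*Proof.* To remove half-edges, take two copies of the instance and merge each half-edge with its copy, adding their costs. The optimum doubles, and both halves of an optimal solution are optimal.

Next replace each row by a path of rows. Each of them receives one unit entry of the old row, and the first receives its demand. Link consecutive rows by columns $\chi_u-\chi_v$ of cost zero with sufficiently wide bounds. Shift all lower bounds to zero.

Finally replace each column by a path whose inner vertices have demand $\mathrm{cap}_e$, so that its edges alternately carry $x_e$ and $\mathrm{cap}_e-x_e$. Use two inner vertices if the ends have equal signs, and one otherwise. A positive end receives $x_e$. A negative end receives $\mathrm{cap}_e-x_e$ and has its demand raised by $\mathrm{cap}_e$. Put the cost on one edge that carries $x_e$. ∎

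The notation $\tilde O$ hides factors polylogarithmic in the size of the instance and in its numbers. The notation $\hat O$ also hides a factor $(\text{size})^{o(1)}$. Rational data are scaled to integers when necessary. We use the following deterministic algorithms.

**(F)** An ordinary minimum cost flow on $m$ arcs can be found in time $\hat O(m)$ [9], and optimal potentials in further time $\tilde O(m^{3/2})$ [25]. This also solves linear programs with our matrix $A$. One passes to the skew symmetric network, with the half-edges attached to an extra vertex, and averages the result with its mirror image.

**(G)** A Gomory–Hu tree for polynomially bounded integer capacities can be found in time $m^{1+o(1)}$ [26]. One of its fundamental cuts is a minimum odd cut [27].

## 3. Optimality of $b$-Matchings

Consider the problem $\min\{c^Tx:Ax=b,\ x\ge0\text{ integral}\}$. For weights $z$ on vertex sets, put $z[e]=\sum_{S:\,e\in\partial S}z_S$ and $z[v]=\sum_{S\ni v}z_S$.

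**Definition: dual solution, gap.** A *dual solution* consists of a potential $y$ and weights $z\ge0$ on a laminar family of odd sets, such that the reduced costs $\bar c_e=c_e-(A^Ty)_e-z[e]$ are nonnegative. A column is *tight* if $\bar c_e=0$. The *gap* of a solution $x$ is

$$c^Tx-b^Ty-\sum_Sz_S=\bar c^Tx+\sum_Sz_S\,(x(\partial S)-1).\tag{3}$$

**Definition: critical.** A dual solution of a $b$-matching problem on $G$ is *critical* if the following holds whenever $z_S>0$ and $v\in S$. There is a $(b-\chi_v)$-matching $x^{S,v}$ of $G[S]$, without half-edges, that uses only tight columns. Moreover, for every $R\subsetneq S$ with $z_R>0$, it uses $\partial R$ once if $v\notin R$ and not at all if $v\in R$.

By complementary slackness, every minimum cost $(b-\chi_v)$-matching of $G[S]$ then has these properties. Also, $S$ is connected by tight edges. Otherwise a component would be odd or even according to the choice of $v$.

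For ordinary matchings, a *structured solution* consists of a perfect matching, nested blossoms in the sense of Edmonds, and a dual solution supported on them. The matched edges and the edges of the blossom cycles must be tight. We need three known results, stated for graphs with $O(N)$ vertices and edges.

**(M1)** If a perfect matching exists, then in time $\tilde O(N^{3/2})$ one can find a structured solution for costs that differ from the given integer costs by at most a prescribed $N^{-O(1)}$ per edge. This is the algorithm of [11], whose output satisfies its Property 2, run on scaled costs.

**(M2)** Let $H$ be factor-critical and let a structured solution of $H-r$ be given. One weighted Edmonds search from $r$ takes time $\tilde O(N)$ and turns $V(H)$ into a single blossom of weight zero [7,19]. For any vertex $v$, the blossoms then yield a perfect matching $M_v$ of $H-v$ in linear time. Together with the blossoms not containing $v$, it is a structured solution. Its cost is

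$$\pi_v=K-y_v-z[v],\qquad K=\sum_uy_u+\sum_Sz_S.\tag{4}$$

**(M3)** A minimum cost $b$-matching can be found in time $\tilde O(N^2)$ [7].

**Lemma 3** (standard). Let $x$ be an optimal $b$-matching of a graph without half-edges. If $\|b-b'\|_1\le2$ and a $b'$-matching exists, then some optimal $b'$-matching $x'$ satisfies $\|x-x'\|_\infty\le2$.

*Proof.* Choose an optimal $x'$ closest to $x$ in the $\ell_1$-norm. Decompose $x'-x$ into walks that alternate between positive and negative units. At most one of them is open. The difference contains no closed alternating walk, because such a walk has nonnegative cost by the optimality of $x$ and could be subtracted from $x'$. Hence the open walk uses no edge twice in the same direction. ∎

In the next two lemmas $G$ has $N$ vertices and bounded degree, and loops occur only at vertices of demand at least $2$. Vertices of demand zero are ignored and receive a sufficiently negative potential.

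**Lemma 4.** Suppose that the blow-up of $(G,b)$ is factor-critical, and let $\pi_v$ be the minimum cost of a $(b-\chi_v)$-matching. Let an optimal $(b-\chi_r)$-matching $x$ be given.

(a) From $\pi$ one can compute in time $\tilde O(N)$ a critical optimal dual solution for $b-\chi_r$, none of whose sets contains $r$.

(b) The vector $\pi$ can be computed in time $\tilde O(N^{3/2})$.

(c) Suppose that $\pi$ is known, that $b_v>0$, and that $b'=b+\chi_u-\chi_v$ also has a factor-critical blow-up. Then its vector $\pi'$, and an optimal $(b'-\chi_w)$-matching for a prescribed $w$, can be computed in time $\tilde O(N)$.

*Proof.* (a) Consider, without computing it, the outcome of (M2) on the whole blow-up. By (4),

$$\omega_{uv}:=c_{uv}+\pi_u+\pi_v\ \ge\ 2K-2\sum_{S\ni u,v}z_S,$$

with equality on blossom cycles. Hence $2K$ is the least threshold at which the edges with $\omega$ at most that threshold connect the graph. For $\theta>0$, the nontrivial components of $\{e:\omega_e\le2K-2\theta\}$ are the maximal blossoms $S$ with $\sum_{R\supseteq S}z_R\ge\theta$.

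All copies of an edge have the same $\omega$. So each blossom of positive weight contains all or none of the copies of a vertex. Kruskal's algorithm on $G$ therefore finds $K$ and $z$, and (4) gives $y$. Delete the sets containing $r$. The matching $M_r$ proves optimality, and the matchings $M_v$ prove criticality.

(b) Let $x^0_e=\max(x_e-4,0)$, and let $H$ be the blow-up of $b-Ax^0$. It has size $O(N)$. By Lemma 3, each $b-\chi_v$ has an optimal matching that dominates $x^0$. So $H$ is factor-critical, and its values (4) are $\pi_v-c^Tx^0$. Apply (M1) to $H$ minus a copy of $r$, with error less than $1/|V(H)|$. Then apply (M2) and round the values to integers.

(c) Compute the weighted blossoms of $H$ as in (a), without deleting any. In each of them, and in $V(H)$, contract the maximal smaller ones. The tight edges form a factor-critical graph, in which $x-x^0$ induces a near-perfect matching by complementary slackness. Edmonds' unweighted search shrinks this graph to one blossom. These graphs are edge-disjoint, so we recover an outcome of (M2) in time $\tilde O(N)$.

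Take the structured solution of $H$ minus a copy of $v$, add a copy of $u$, and apply (M2). The new graph is the blow-up of $b'-Ax^0$. Use Lemma 3 first from $b-\chi_r$ to $b-\chi_v=b'-\chi_u$, and then from there to $b'-\chi_w$. It shows that every $b'-\chi_w$ has an optimal matching dominating $x^0$. So the new graph is factor-critical and gives the correct answers. ∎

**Lemma 5.** Suppose that $G$ has a half-edge $\chi_v$ at each vertex, and that an optimal $b$-matching is given.

(a) A critical optimal dual solution can be computed in time $\tilde O(N^{3/2})$.

(b) For $b'\ge0$, an optimal $b'$-matching can be computed in time $\tilde O(N^{3/2}+N\|b-b'\|_1)$.

*Proof.* In (a) put $b'=b$. Turn the half-edge at $v$ into an edge to a new vertex $\rho_v$. Join the $\rho_v$ by a path of cost zero, and give each a loop of cost zero. Give them demands at least $2\|b+b'\|_1+5$, chosen so that the total demand is odd. Let $r$ be one of them.

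After one unit of demand is removed anywhere, every solution on $G$ extends to the new graph: path edges of value $0$ or $1$ correct the parities, and positive values on all new loops fill the rest. Hence the blow-up is factor-critical. The given solution extends to an optimal one with a unit missing at $r$.

Take the dual solution of Lemma 4(a). The new loops are tight, so $y_{\rho_v}=0$. No weighted set separates two neighbours on the path, since its edges have cost zero. The sets avoid $r$, so they avoid all $\rho_v$. Restriction to $G$ proves (a).

For (b), change $b$ one unit at a time, compensate at $r$, and apply Lemma 4(c). ∎

## 4. Smoothing the Odd Cuts

In this section the columns of $A$ are:

- the edges $\chi_u+\chi_v$ of a graph with $N\ge2$ vertices and degree at most $3$;
- the two half-edges $\pm\chi_v$ at every vertex;
- the two loops $\pm2\chi_v$ at some vertices.

All variables are nonnegative and uncapacitated. The costs $w$ are nonnegative, and half-edges cost at most $\Lambda$. We fix $\tau$ such that $1/\tau$ is an integer between $2$ and $N^{O(1)}$.

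**Definition: penalty, safe.** Put $n_j=(9/8)^j$, and let $J$ be least with $n_J\ge N$. For a vector $p\ge0$ on the columns and $0\le j\le J$, put

$$h_j(S)=1-p(\partial S)-64\tau\bigl(8n_j+(J+1-j)|S|\bigr),$$

$$\Phi_j(p)=\int_0^\infty\max_{\mathcal S}\sum_{S\in\mathcal S}\bigl(h_j(S)-\sigma|S|\bigr)\,d\sigma .$$

Here $\mathcal S$ ranges over the families of pairwise disjoint odd sets, including the empty family. We call $p$ *$a$-safe* if $h_j(S)\le a\tau|S|$ for all $j$ and all odd $S$.

The function $\Phi_j$ is convex, nonnegative and nonincreasing. It vanishes if $p(\partial S)\ge1$ for all odd $S$. Call $q\ge0$ a *cover* if $h_j(S)\le q(S)$ for all odd $S$. For a cover, the integrand is at most $\sum_v(q_v-\sigma)_+$, so

$$\Phi_j(p)\le\tfrac12\|q\|_2^2.\tag{5}$$

**Lemma 6.** Let $p$ be $2$-safe and fix $j$. There is a cover $q\le2\tau$ with equality in (5). There is also an affine function $\varphi_j$ such that, for all $p'\ge0$,

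$$\varphi_j(p')\le\Phi_j(p')\le\varphi_j(p')+30\|p'-p\|_2^2.\tag{6}$$

*Proof.* Write $h=h_j$ and $h^\sigma(S)=h(S)-\sigma|S|$. Cut functions are submodular and posimodular, so

$$h(S\cap R)+h(S\cup R)\ge h(S)+h(R),\tag{7}$$

$$h(S\setminus R)+h(R\setminus S)\ge h(S)+h(R).\tag{8}$$

Because of the term in $|S|$, inequality (8) is strict if $S\cap R\ne\emptyset$. Call an odd set *violated* if $h(S)>0$.

*Classes.* We have $h_{i+1}(S)-h_i(S)=64\tau(|S|-n_i)$. For a violated set, safety at $j+1$ and $j-1$ gives

$$\tfrac{32}{33}\cdot\tfrac89\,n_j<|S|<\tfrac{32}{31}\,n_j.$$

For $j=0$ and $j=J$, the missing inequality follows from $1\le|S|\le N$. Thus all violated sets have $\nu<|S|<\frac54\nu$, where $\nu=\frac{256}{297}n_j$.

Let $S$ and $R$ be violated. If $S\cap R$ is odd, then so is $S\cup R$, and one of the two is violated by (7). This forces $|S\cap R|>\frac34\nu$. If $S\cap R$ is even, then one of the two differences is violated by (8). This forces $|S\cap R|<\frac14\nu$.

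Since $\frac34+\frac34-\frac54=\frac14$, having odd intersection is an equivalence relation on violated sets. The union and intersection of two sets of a class $\mathcal K$ are odd. Each of them either lies in $\mathcal K$ or is not violated. The same holds for any odd subset of a member of $\mathcal K$.

*Chains.* Fix $\mathcal K$. For $\sigma\ge0$ and $X\subseteq V$, let $M(\sigma,X)$ be the maximum of $0$ and the values $h^\sigma(S)$ with $S\in\mathcal K$, $S\subseteq X$. Let $P(\sigma,X)$ be an inclusion-minimal maximizer, or $\emptyset$ if $M(\sigma,X)=0$.

Let $\sigma'\ge\sigma$, let $B=P(\sigma',X)\ne\emptyset$, and let $P$ be any maximizer of $h^\sigma$ on $\mathcal K$. Then $h^\sigma(P\cup B)\le h^\sigma(P)$. By (7), $h^\sigma(P\cap B)\ge h^\sigma(B)$, and hence $h^{\sigma'}(P\cap B)\ge h^{\sigma'}(B)$. Minimality gives

$$P(\sigma',X)\subseteq P.\tag{9}$$

So the sets $P_\sigma=P_\sigma(\mathcal K):=P(\sigma,V)$ are unique and decrease with $\sigma$.

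Let $q^{\mathcal K}_v$ be the length of the interval $\{\sigma\ge0:v\in P_\sigma\}$. The function $M(\cdot,X)$ is piecewise linear with slope $-|P(\cdot,X)|$, and it vanishes from $2\tau$ on. Integrating and using (9), we get

$$M(\sigma,V)=\sum_v(q^{\mathcal K}_v-\sigma)_+,\qquad h(S)\le M(0,S)\le q^{\mathcal K}(S)\quad(S\in\mathcal K).\tag{10}$$

Let $P$ and $P'$ be the sets $P_0$ of two classes. Then $h(P\setminus P')\le h(P)$ and $h(P'\setminus P)\le h(P')$, so strictness in (8) shows that they are disjoint. Hence $q=\sum_{\mathcal K}q^{\mathcal K}$ is a cover with $q\le2\tau$. The nonempty sets $P_\sigma(\mathcal K)$ form a disjoint family of value $\sum_v(q_v-\sigma)_+$, which gives equality in (5).

*Smoothness.* Let $\varphi_j(p')$ be the integral defining $\Phi_j(p')$, with the maximum replaced by the value of this family. It is affine and at most $\Phi_j(p')$. Explicitly,

$$\varphi_j(p')=\tfrac12\|q\|_2^2-g^T(p'-p),$$

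where $g_e=\sum_{\mathcal K}|q^{\mathcal K}_u-q^{\mathcal K}_v|$ for an edge $uv$, $g_e=q_v$ for a half-edge at $v$, and $g_e=0$ for a loop.

Let $D_v$ be the sum of $|p'_e-p_e|$ over the at most five edges and half-edges at $v$. Fix $\sigma>0$ different from all $q_v$, and a family $\mathcal S$. It has at most one member in each class. Pair this member with $P_\sigma$ of its class. Pair the remaining sets of both families with $\emptyset$, to which we give the value zero.

Consider a pair $(S,P)$. Let $q^{\mathcal K}$ be the vector of its class, or zero if $S$ is a member that is not violated. Then $P=\{v:q^{\mathcal K}_v>\sigma\}$. By (10), the value of $S$ minus the value of $P$ at $p$ is at most $-\sum_{v\in S\triangle P}|q^{\mathcal K}_v-\sigma|$. Every column of $\partial S\triangle\partial P$ has an end in $S\triangle P$. So the difference at $p'$ is at most

$$\sum_{v\in S\triangle P}\bigl(D_v-|q^{\mathcal K}_v-\sigma|\bigr).$$

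Each vertex occurs in at most two pairs, and $q^{\mathcal K}_v\in\{0,q_v\}$. Therefore

$$\Phi_j(p')-\varphi_j(p')\le2\sum_v\int_0^\infty\Bigl((D_v-|q_v-\sigma|)_++(D_v-\sigma)_+\Bigr)d\sigma\le3\sum_vD_v^2.$$

Finally, $\sum_vD_v^2\le10\|p'-p\|_2^2$. ∎

**Lemma 7.** Let $p$ be $2$-safe, with polynomially bounded numerators and common denominator. In time $N^{1+o(1)}$ one can compute all sets $P_0(\mathcal K)$, and hence $q$ and $\varphi_j$ to any prescribed accuracy $N^{-O(1)}$.

*Proof.* Add a root vertex, attach the half-edges to it, and use the capacities $p$. Also join every vertex to the root with capacity $64\tau(J+1-j)$. Then $h(S)$ is a constant minus the capacity of the cut around $S$. So (G) maximizes $h$ over odd sets. A tiny increase of the root capacities selects a minimal maximizer.

*Cores.* For some classes we maintain a *core* $R\in\mathcal K$ with $R\subseteq P_0(\mathcal K)$. Initially there are none. Contract each core, and join it to the root with additional capacity $h(R)$. Let $h'$ be the resulting function on unions of nodes. It satisfies (7) and (8), including strictness.

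Call an odd union of nodes *live* if $h'>0$. A live set is violated. It contains the core of its class, if there is one, and no other core. So $h-h'$ is constant on the live sets of a class. Each $P_0(\mathcal K)$ is a union of nodes. Hence a class has live sets exactly until its core equals $P_0(\mathcal K)$. At that point we say that it *dies*.

One round works as follows. Compute a Gomory–Hu tree of the contracted graph and hang it from the root. For a node $u$ with parent $v$, the subtree $T_u$ is a minimum $u$–$v$ cut. *Select* the maximal live subtrees. In each selected set $T$, find a minimal maximizer $R$ of $h'$ among its odd subsets, and make $R$ the new core of the class of $T$. The argument for (9) gives $R\subseteq P_0(\mathcal K)$.

The selected sets are disjoint, so they lie in distinct classes. For each of them we apply (G) with the rest of the graph merged into the root. A round therefore takes time $N^{1+o(1)}$.

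*Progress.* We claim that at least a third of the remaining classes die in each round.

First, let $T=T_u$ be selected, let $v$ be the parent of $u$, and let $P$ be the set $P_0$ of its class. We show that the class dies unless $P$ contains both $u$ and $v$. If $v\notin P$, then $P\cup T$ separates $u$ from $v$. So $h'(P\cup T)\le h'(T)$, and (7) makes $P\cap T$ a maximizer. If $v\in P$ and $u\notin P$, then $h'(T)\ge h'(P)$, so $T$ is a maximizer. In both cases $P\subseteq T$ by (9), and the new core is $P$.

Now let $P$ be the set $P_0$ of a class that survives the round. It is the symmetric difference of the subtrees below the tree edges that cross $P$. One of these subtrees, say $T'$, is odd. It has $h'(T')\ge h'(P)>0$, so it lies in a selected set $T=T_u$, with parent $v$. The set $T$ belongs to another class, since otherwise $T'$ would be a maximizer and the class of $P$ would die.

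We show that $P$ contains $u$ or $v$.

- If $P\cap T=\emptyset$, then the tree edge above $T'$ must be $uv$, and $v\in P$.
- If $P\cap T\ne\emptyset$, then $P\setminus T$ is odd, so $h'(P\setminus T)\le h'(P)$. Strictness in (8) gives $h'(T\setminus P)>h'(T)$. Thus $T\setminus P$ does not separate $u$ from $v$, and $u\in P$.

The sets $P_0$ are disjoint. So the class of $T$ dies by the first observation, and at most two surviving classes lead to $T$ in this way. This proves the claim, and $O(\log N)$ rounds suffice.

*Levels.* For each class, bisect the interval $[0,2\tau]$ recursively to depth $O(\log N)$. Given $P_{\sigma_2}\subsetneq P_{\sigma_1}$, contract $P_{\sigma_2}$ and merge the complement of $P_{\sigma_1}$ into the root. One minimum odd cut computation gives $P_\sigma$ at the midpoint, because every violated subset of $P_{\sigma_1}$ lies in the class.

This graph has $O(|P_{\sigma_1}\setminus P_{\sigma_2}|)$ edges. The capacity between the two contracted nodes follows from the known value $h(P_{\sigma_2})$. Intervals with equal end sets need no work. So each level of the recursion has total size $O(N)$. ∎

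We now split each variable as $p_e+r_e$ with $p,r\ge0$, and minimize

$$F(p,r)=w^T(p+r)+\frac{8\Lambda}{\tau}\sum_{j=0}^J\Phi_j(p).$$

Let $Q$ be the set of pairs with $A(p+r)=b$, $0\le p\le1$ and $r\ge0$. For a pair $Z=(p,r)$, let $\|Z\|=\|p\|_2$, and call $Z$ safe when $p$ is. At a $2$-safe point $Y$, Lemma 6 gives an affine *model* $\ell$ with

$$\ell(Z)\le F(Z)\le\ell(Z)+L\|Z-Y\|^2,\qquad L=240(J+1)\Lambda/\tau.\tag{11}$$

Put $W_0=2/\tau$, $\alpha_t=\lfloor\tau W_{t-1}\rfloor$, $W_t=W_{t-1}+\alpha_t$ and $\beta_t=\alpha_t/W_t\le\tau$. Let $k=O(\tau^{-1}\log N)$ be least with $W_k\ge W_0/\tau$. Put $\mu=2L\tau^2W_k$ and $\xi=\tau\Lambda$. Given an integer solution $x$, we run the following procedure.

```
begin
  X_0 := Z_0 := (min(x,1), x − min(x,1))
  for t := 1 to k do
  begin
    ℓ_t := the model at (1 − β_t) X_{t−1} + β_t Z_{t−1}
    Z_t := a point of Q minimizing, up to the error ξ,
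           ψ_t(Z) = μ‖Z − Z_0‖² + α_1 ℓ_1(Z) + ... + α_t ℓ_t(Z)
    X_t := (1 − β_t) X_{t−1} + β_t Z_t
    for j := 0 to J do                                  {repair}
      compute the cover q for j at X_t, up to the error τ/4;
      wherever the computed q_v is at least 3τ/4,
      add τ/2 to p on both half-edges at v
  end
end
```

**Theorem 8.** In the setting of this section, let an integer solution of cost $O(\Lambda N)$ be given. In time $\hat O(N/\tau+N^{3/2})$ one can compute an integer solution and a dual solution with gap $O(\tau\Lambda N\log N)$.

*Proof.* *Safety.* We show that every $X_t$ is $1$-safe. This holds for $X_0$. Mixing with weight $\beta_t\le\tau$ leaves a cut of value at least $\min(p(\partial S),1)-\tau$. So both mixtures in iteration $t$ are $2$-safe.

A repair preserves $A(p+r)$ and only increases $p$. The repair for $j$ treats every vertex with $q_v\ge\tau$, and only vertices with $q_v\ge\tau/2$. Replacing $q_v$ by $(q_v-\tau)_+$ at the treated vertices gives a cover at the new point, with entries at most $\tau$. This restores $1$-safety for $j$.

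By (5), $\Phi_j$ drops by at least $\tau^2/8$ per treated vertex, while the linear cost grows by at most $\tau\Lambda$. Hence repairs do not increase $F$.

*Convergence.* Let $\psi_t^*=\min_Q\psi_t$, with $\psi_0^*=0$. Strong convexity in $p$ and the accuracy of $Z_{t-1}$ give

$$\psi_{t-1}(Z_t)\ge\psi^*_{t-1}+\tfrac\mu2\|Z_t-Z_{t-1}\|^2-\xi.$$

Together with (11) and $W_tL\beta_t^2\le\mu/2$, this yields

$$\begin{aligned}W_tF(X_t)&\le W_{t-1}F(X_{t-1})+\alpha_t\ell_t(Z_t)+\tfrac\mu2\|Z_t-Z_{t-1}\|^2\\&\le W_{t-1}F(X_{t-1})+\psi_t^*-\psi_{t-1}^*+2\xi.\end{aligned}$$

Put $\ell=\sum_t\alpha_t\ell_t/W_k$. Then $\ell\le F$, because $F\ge0$. Sum over $t$, and use $\|Z-Z_0\|^2=O(N)$ on $Q$ and $F(X_0)=O(\Lambda N)$. We obtain

$$F(X_k)\le\min_Q\ell+O(\tau\Lambda N\log N).\tag{12}$$

*The integer solution.* Let $X_k=(p,r)$. For an odd set $S$, take the least $j$ with $n_j\ge|S|$. Then $8n_j\le9|S|$, and safety gives $p(\partial S)\ge1-66\tau(J+10)|S|$.

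Add $33\tau(J+10)$ to $p+r$ on every half-edge, and call the result $\bar x$. It lies in the integer hull and costs at most $F(X_k)+O(\tau\Lambda N\log N)$. By Lemma 1, an integer solution of no greater cost exists within the bounds $\max(0,\lfloor\bar x_e\rfloor-1)$ and $\lceil\bar x_e\rceil+1$. Lemma 2 and (M1) find one in time $\tilde O(N^{3/2})$.

*The dual solution.* By (F), compute optimal multipliers $y$ of the linear program $\min_Q\ell$. They satisfy

$$\ell(p,r)-y^T\bigl(A(p+r)-b\bigr)\ge\min_Q\ell\qquad(0\le p\le1,\ r\ge0).$$

The coefficient of $r$ in $\ell$ lies between $0$ and $w$, so $w':=w-A^Ty\ge0$. Call a set $I$ of columns a *join* if its indicator vector $p$ satisfies $Ap\equiv b\pmod 2$. Then $F(p,0)=w(I)$, and therefore

$$b^Ty+w'(I)\ge\min_Q\ell\quad\text{for every join }I.\tag{13}$$

Consider the matching problem with demands $6+(b_v\bmod2)$ and edge costs $w'$. Give each vertex a loop of cost zero and a half-edge whose cost is the smaller of its two half-edge costs under $w'$. The optimum is the least cost of a join, and some optimal solution uses all loops. Solve this problem by Lemma 2 and (M1), and apply Lemma 5(a).

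The loops force the potential to be zero. So we get laminar weights $z$ with $z[e]\le w'_e$ and $\sum_Sz_S=\min_Iw'(I)$. By (12) and (13), the dual solution $(y,z)$ has the required gap.

*Running time.* Minimizing $\psi_t$ is a separable convex flow problem on the network of (F). The costs of $r$ are nonnegative, so $r$ may be bounded by $O(\|b\|_1+N)$. Interpolate the quadratic terms on a grid of spacing $N^{-O(1)}$, and use the approximate models of Lemma 7. Since $\mu/\Lambda$ and $W_k$ are polynomial in $N$, the total error can be kept below $\xi$. The same accuracy suffices for $\ell$ in (13).

By total unimodularity, the interpolated flow problem has an optimum on the grid. Lemma 10 below, whose proof uses only Lemma 1, finds it with polylogarithmically many ordinary minimum cost flows. The $p$-parts of the points $W_tX_t$ stay on a fixed grid of spacing $N^{-O(1)}$, so Lemma 7 applies throughout. Each of the $k$ iterations takes time $\hat O(N)$. ∎

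## 5. Balanced Gap Scaling

We turn to exact solutions for integer linear costs $c$. By Lemma 2, we may consider $b^*$-matchings on a graph $G$ with $N=O(m)$ vertices and degree at most $3$. Put $\kappa=\lceil\sqrt N\rceil$.

**Definition: $\Gamma$-state.** A *$\Gamma$-state* consists of an integral $x\ge0$ and a dual solution $(y,z)$ for the demands $b=Ax$. The gap must be at most $\Gamma$, and every set of positive weight must have at most $\kappa$ vertices. The demands $b$ may differ from $b^*$.

**Definition: layers, relaxed problem.** Put $\Lambda=\Gamma/(32\kappa)$ and $\lambda=2^{-64}\Lambda$. Give each weighted set $S$ the interval $[d_S,d_S+z_S)$, where $d_S=\sum_{R\supsetneq S}z_R$. The *layer* $\mathcal L_\theta$ consists of the sets whose interval contains $\theta$. They are disjoint, and each lies inside a set of every earlier layer. Let $\hat z_S$ be the length of the part of the interval of $S$ below $\Lambda$.

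The *relaxed problem* has demands $b$ and the following columns:

- the edges of $G$, with costs $w_e=\bar c_e+\hat z[e]$;
- the half-edges $\pm\chi_v$ at every vertex, with cost $\lambda+\hat z[v]\le2\Lambda$;
- the loops $\pm2\chi_v$, with cost zero, at the vertices covered by $\mathcal L_\Lambda$.

Let $X$ be an integer solution of the relaxed problem. Write $X_E$ for its edge part and $\mathrm{def}(X)$ for its total value on half-edges. Put $\mathrm{ex}_X(\theta)=\sum_{S\in\mathcal L_\theta}(X(\partial S)-1)\ge0$. Then

$$w^TX-\sum_S\hat z_S=\bar c^TX_E+\lambda\,\mathrm{def}(X)+\int_0^\Lambda\mathrm{ex}_X(\theta)\,d\theta.\tag{14}$$

The algorithm starts from a $b^*$-matching $x$.

```
begin
  y := −‖c‖_∞ at every vertex;  z := 0;  Γ := the gap
  while Γ ≥ 1 do
  begin
    1. make (y,z) critical inside each maximal weighted set
    2. solve the relaxed problem up to the gap Γ/16, giving X and (y′,z′)
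    3. choose a layer and rebuild X inside its sets, giving X′
    4. x := X′_E;  y := y + y′;  z := z − ẑ + z′;
       delete the sets that are too large or no longer odd; round y and z down
    Γ := Γ/2
  end
  restore the demands b* by Lemma 5(b)
end
```

**Theorem 9.** Problem (1) with integer linear costs can be solved, or shown to be infeasible, deterministically in time $\hat O(m^{3/2})$.

*Proof.* Assume first that a feasible solution is given. We show that a phase turns a $\Gamma$-state into a $(\Gamma/2)$-state in time $\hat O(N^{3/2})$, and changes the demands by $O(\sqrt N)$ in the $\ell_1$-norm.

*Step 1.* For each maximal weighted set $S$, consider $G[S]$ with a half-edge of cost $y_v+z[v]$ at each vertex. The restriction of $(y,z)$ is a dual solution of this local problem. Replace it by a critical optimal one, found by Lemma 2, (M3) and Lemma 5(a). Since $|S|\le\kappa$, this takes total time $\sum_S\tilde O(|S|^2)=\tilde O(N^{3/2})$.

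The dual value does not decrease, and no value $y_v+z[v]$ increases. An edge $uv$ that is not inside a maximal set has reduced cost $c_{uv}-(y_u+z[u])-(y_v+z[v])$, which therefore stays nonnegative. We now have a $\Gamma$-state with a critical dual solution. The layers refer to this solution.

*Step 2.* By (3), the right side of (14) is at most $\Gamma$ for $X=x$. Also $\sum_S\hat z_S\le\Lambda N$, so $w^Tx=O(\Lambda N)$. Apply Theorem 8 with the bound $2\Lambda$, and with $1/\tau$ a sufficiently large constant times $\kappa\log N$. It returns $X$ and $(y',z')$ with gap at most $\Gamma/16$. In particular, the right side of (14) for $X$ is at most $\frac{17}{16}\Gamma$.

*Step 3.* Since $\int_\lambda^\Lambda d\theta/\theta>44$, some $\theta\in[\lambda,\Lambda)$ satisfies

$$\theta\,\mathrm{ex}_X(\theta)\le\Gamma/40.$$

We find it by trying $\lambda$ and the endpoints of the intervals. Modify $X$ as follows.

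- For each $D\in\mathcal L_\theta$, mark one unit of $X$ on $\partial D$, and let $v_D$ be its end in $D$.
- Whenever a unit on an edge $uv\in\partial D$ is not marked by $D$, *cut* it into the half-edges $\chi_u$ and $\chi_v$. If another set had marked this unit, its mark passes to the half-edge inside that set.
- In each $D$, delete the loops, the unmarked half-edge units and all units on edges of $G[D]$. If the marked unit is a negative half-edge, make it positive. Then insert $x^{D,v_D}$, computed by (M3).

The result $X'$ is a solution of the relaxed problem without loops. By criticality, $X'(\partial S)=1$ for every set $S$ in a layer $\theta'\ge\theta$. The inserted edges are tight, so $\bar c^TX'_E\le\bar c^TX_E$.

At most $\mathrm{ex}_X(\theta)$ units were cut. Each cut raises $\mathrm{def}$ by at most $2$, and raises $\mathrm{ex}(\theta')$ by at most $2$ for $\theta'<\theta$. The inserted edges cross no set of these earlier layers. By (14),

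$$w^TX'-w^TX\le2(\lambda+\theta)\,\mathrm{ex}_X(\theta)\le\Gamma/10.$$

Equation (14) also gives $\mathrm{def}(X')\le2\Gamma/\lambda=O(\sqrt N)$, which bounds the change of the demands.

*Step 4.* Put $z^*=z-\hat z+z'$. We first check that its support is laminar. Every set in the support of $z-\hat z$ lies inside some $D\in\mathcal L_\Lambda$. Such a set $D$ is connected by tight edges, and these have $w_e=0$. The loops force $y'=0$ on $D$, so $z'[e]=0$ on these edges. Hence each set in the support of $z'$ either contains $D$ or avoids it.

The reduced costs of $(y+y',z^*)$ for $c$ equal the reduced costs $\bar w\ge0$ of $(y',z')$ on the edges. Since $X'(\partial S)=1$ on the support of $z-\hat z$, equation (3) for the relaxed problem gives

$$\bar w^TX'+\sum_Sz^*_S\,(X'(\partial S)-1)\le\Gamma/16+\Gamma/10.\tag{15}$$

Put $x=X'_E$, and delete the sets that are even for the new demands $Ax$. A deleted set raises the reduced costs on its boundary, and so contributes $z^*_S\,x(\partial S)$ to the new gap. It contains a used half-edge, so $x(\partial S)\le X'(\partial S)-1$. A remaining set has $x(\partial S)\le X'(\partial S)$. Hence the new gap is at most the left side of (15).

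Adding the dual constraints of the two half-edges at $v$ gives $z'[v]\le2\Lambda$. Only $z'$ can have sets with more than $\kappa$ vertices, and their total weight is at most $2\Lambda N/\kappa\le\Gamma/16$. Deleting them raises the gap by at most this amount.

Finally, round the potential and the weights down to multiples of $1/(16\|Ax\|_1+32N)$. This preserves dual feasibility and costs at most $1/16\le\Gamma/16$. The gap is now at most $3\Gamma/16+\Gamma/10<\Gamma/2$.

*Termination.* There are $O(\log(2+\|b^*\|_1\|c\|_\infty))$ phases. The rounding keeps the denominators small. The largest dual value grows in each phase by at most a polynomial factor in the input numbers and $N$. So all numbers have polylogarithmic length.

At the end the gap is less than $1$. The costs are integers, so $x$ is an optimal matching for its own demands, and $\|Ax-b^*\|_1=\tilde O(\sqrt N)$. Add half-edges of cost greater than $2\|c\|_\infty\|Ax+b^*\|_1$. No optimal solution for $Ax$ or for $b^*$ uses them. Lemma 5(b) then gives an optimal $b^*$-matching in time $\tilde O(N^{3/2})$.

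If no feasible solution of (1) is given, add half-edges of both signs with cost $1$ and large capacity, and give the original columns cost $0$. The point $x=l$ extends to a solution of this problem. Its optimum is zero exactly when (1) is feasible. ∎

## 6. Convex Costs

Let $x$ be a feasible solution of (1), and write $f(x)=\sum_ef_e(x_e)$. We approximate each $f_e$ finely near $x_e$ and coarsely far from it.

**Definition: local model.** Let $B_e$ be the set of all $t\in\{0,\pm1,\pm2,\pm4,\dots\}$ with $l_e\le x_e+t\le\mathrm{cap}_e$. Let $g_e$ interpolate $f_e(x_e+t)-f_e(x_e)$ linearly between consecutive points of $B_e$. The *local model* at $x$ is

$$\min\sum_eg_e(d_e)\quad\text{subject to}\quad Ad=0,\quad\min B_e\le d_e\le\max B_e,\quad d\text{ integral}.$$

Each $g_e$ is convex, so we may replace its linear pieces by parallel columns. The local model is then a linear problem of the form (1), with $O(m\log U)$ columns and the feasible solution $d=0$. Its costs become integers after multiplication by a power of two that is at most $2U$. If $A$ is the incidence matrix of a digraph, the local model is an ordinary flow problem.

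```
begin
  find a feasible x by Theorem 9, or report that none exists
  repeat ⌈log_{4/3}(2mC)⌉ + 1 times
    solve the local model at x by Theorem 9, giving d
    x := x + d
end
```

**Lemma 10.** Let $x^*$ be optimal for (1), and let $d$ be optimal for the local model at $x$. Then

$$f(x+d)-f(x^*)\le\tfrac34\bigl(f(x)-f(x^*)\bigr).$$

*Proof.* Put $d^*=x^*-x$. After changing the signs of some variables, we may assume $d^*\ge0$. Let $t_e$ be the largest element of $B_e$ with $t_e\le d^*_e$. If $t_e\ne d^*_e$, then $t_e\ge2$ and $d^*_e<2t_e$, so $t_e-d^*_e/4\ge1$.

The point $d^*/4$ is a convex combination of $0$ and $d^*$. Apply Lemma 1, tightening the upper bounds from $d^*$ to $t$. It shows that $d^*/4$ is the mean of a random integer vector $d'$ with $Ad'=0$ and $0\le d'\le t$. For $d^*_e>0$, the convexity of $g_e$ and of $f_e$ gives

$$\mathbb E\,g_e(d'_e)\le\frac{d^*_e}{4}\cdot\frac{f_e(x_e+t_e)-f_e(x_e)}{t_e}\le\frac{f_e(x^*_e)-f_e(x_e)}{4}.$$

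For $d^*_e=0$ both outer terms vanish. Hence $\sum_eg_e(d_e)\le\frac14(f(x^*)-f(x))$. An interpolation lies above a convex function, so $f(x+d)-f(x)\le\sum_eg_e(d_e)$. ∎

**Theorem 11.** Consider a skew symmetric network with $m$ arcs, and with integer bounds and demands of absolute value at most $U$. Let the arc costs be convex, given by evaluation oracles, and integer-valued with absolute value at most $C$. A deterministic algorithm finds a balanced flow of minimum cost, or shows that no feasible one exists, in time

$$m^{3/2+o(1)}\log^{O(1)}(UC),$$

using $O(m\log U\log(mC))$ evaluations. The same bounds hold for problem (1), and for finding a maximum balanced flow of minimum cost.

*Proof.* Initially $f(x)-f(x^*)\le2mC$. By Lemma 10, this difference is less than $1$ at the end. It is an integer, so it is zero. Each of the $O(\log(mC))$ rounds makes $O(m\log U)$ evaluations and one call of Theorem 9 with $O(m\log U)$ columns.

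For a maximum balanced flow, represent the flow value by a half-edge at the source. Maximize it by Theorem 9, fix it, and then minimize the cost. ∎

## 7. Possible Improvements

Real-valued convex costs with $|f_e|\le C$ can be handled up to an additive error $\varepsilon$. Round the slopes of each local model down to multiples of $\varepsilon/(32mU)$. This preserves convexity and changes each model value by at most $\varepsilon/16$. The bound of Lemma 10 then gains an additive term $\varepsilon/8$. So the error falls below $\varepsilon$ in time $m^{3/2+o(1)}\log^{O(1)}(UC/\varepsilon)$.

Unlike the bound stated in [1], ours depends on $\log C$, and we do not claim exact solutions for arbitrary real costs. For $m=\Theta(n^2)$ it does not improve on $nm$. It would be interesting to replace the factor $\sqrt m$ by $\sqrt n$. The constants, in particular the ratio $\Lambda/\lambda$, were chosen only to keep the proofs short.

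## 8. Conclusion

For integer data, the convex cost balanced flow problem can be solved deterministically in time $m^{3/2+o(1)}$ times a polynomial in the logarithms of the capacities and cost values. This includes capacitated $b$-matching with integer-valued convex costs on edges and degrees. The gain comes from smoothing the odd cut constraints, which replaces up to $n$ successive augmentations by $\tilde O(\sqrt m)$ rounds of flow and cut computations.

## REFERENCES

[1] H. Soller, "Balanced Min Cost Flow on Skew Symmetric Networks with Convex Costs," *Open Journal of Discrete Mathematics*, Vol. 3, 2013.

[2] A. V. Goldberg and A. V. Karzanov, "Maximum Skew-Symmetric Flows and Matchings," *Mathematical Programming*, Vol. 100, 2004.

[3] J. Edmonds and E. L. Johnson, "Matching: A Well-Solved Class of Integer Linear Programs," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

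[4] N. Apollonio and A. Sebő, "Minconvex Factors of Prescribed Size in Graphs," *SIAM Journal on Discrete Mathematics*, Vol. 23, 2009.

[5] R. P. Anstee, "A Polynomial Algorithm for b-Matchings: An Alternative Approach," *Information Processing Letters*, Vol. 24, 1987.

[6] C. Fremuth-Paeger and D. Jungnickel, "Balanced Network Flows. VII. Primal-Dual Algorithms," *Networks*, Vol. 39, 2002.

[7] H. N. Gabow, "Data Structures for Weighted Matching and Extensions to b-Matching and f-Factors," *ACM Transactions on Algorithms*, Vol. 14, 2018.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," *FOCS*, 2022.

[9] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow," *FOCS*, 2023, arXiv:2309.16629.

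[10] H. N. Gabow and R. E. Tarjan, "Faster Scaling Algorithms for General Graph-Matching Problems," *Journal of the ACM*, Vol. 38, 1991.

[11] R. Duan, S. Pettie and H.-H. Su, "Scaling Algorithms for Weighted Matching in General Graphs," *ACM Transactions on Algorithms*, Vol. 14, 2018, arXiv:1411.1919.

[12] R. Duan, H. He and T. Zhang, "A Scaling Algorithm for Weighted f-Factors in General Graphs," arXiv:2003.07589.

[13] H. N. Gabow, "A Weight-Scaling Algorithm for f-Factors of Multigraphs," arXiv:2010.01102.

[14] OpenAI, "Almost-Linear-Time Maximum-Cardinality Matching in General Graphs," preprint, github.com/openai/math, 2026.

[15] G. Z. Li, J. Li and J. Zhang, "Maximum Cardinality Matching in $n^{2+o(1)}$ Time," arXiv:2610.40591.

[16] K. J. Ahn and S. Guha, "Near Linear Time Approximation Schemes for Uncapacitated and Capacitated b-Matching Problems in Nonbipartite Graphs," arXiv:1307.4355; see also arXiv:1104.4058.

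[17] S. Fujishige, "Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector," *Mathematics of Operations Research*, Vol. 5, 1980.

[18] Yu. Nesterov, "Smooth Minimization of Non-Smooth Functions," *Mathematical Programming*, Vol. 103, 2005.

[19] H. N. Gabow, "A Scaling Algorithm for Weighted Matching on General Graphs," *FOCS*, 1985.

[20] M. Cygan, H. N. Gabow and P. Sankowski, "Algorithmic Applications of Baur-Strassen's Theorem: Shortest Cycles, Diameter, and Matchings," *Journal of the ACM*, Vol. 62, 2015.

[21] H. N. Gabow and P. Sankowski, "Algebraic Algorithms for b-Matching, Shortest Undirected Paths, and f-Factors," arXiv:1304.6740.

[22] D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, Vol. 37, 1990.

[23] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative Refinement for $\ell_p$-Norm Regression," *SODA*, 2019.

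[24] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[25] A. V. Goldberg, "Scaling Algorithms for the Shortest Paths Problem," *SIAM Journal on Computing*, Vol. 24, 1995.

[26] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan and W. Yuan, "Deterministic Almost-Linear-Time Gomory-Hu Trees," arXiv:2507.20354.

[27] M. W. Padberg and M. R. Rao, "Odd Minimum Cut-Sets and b-Matchings," *Mathematics of Operations Research*, Vol. 7, 1982.
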